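\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\vol}{vol}
\newcommand{\E}{\mathbb{E}}

\title{Escaping from a Pursuing Circular Detection Region with Finitely Many Bits of Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Differential Drive Robot (DDR) has to leave a circular detection region that follows it at a lower speed. The time-optimal strategies are known when the DDR knows where the region's center is. In this paper, we study how much is lost when it does not. The center starts uniformly distributed within detection range, and the region observes the robot's current motion. The robot's measurements may be adaptive and randomized, but have at most $N$ joint outcomes. We construct one strategy for the region against which no robot is more likely to escape before a given deadline than one that runs along the best of $N$ equally spaced rays. An omnidirectional robot attains this bound for every $N$, and a DDR attains it for $N=1$ and $N=2$. These games therefore have explicit saddle points at every speed ratio below one. For a DDR smaller than the region, we also prove that the best expected escape time exceeds the full-information one by $\Theta(N^{-2})$.
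\end{abstract}

\section{INTRODUCTION}

A ground robot may know that it is inside the sensor footprint of an aerial vehicle and still have little idea of where that vehicle is. Ruiz \cite{RUIZ} found how a Differential Drive Robot (DDR) with perfect information leaves a slower circular footprint in minimum time. The DDR rotates in place through an angle that depends on the vehicle's position, and then translates. In this work, we ask how far the sensing behind that strategy can be reduced.

A poorly informed robot has many options. It can turn to search for a nearby part of the boundary, save its measurements for later, or change direction at random to send the vehicle the wrong way. We assume that the vehicle's initial position is uniformly distributed and that it sees the robot's current motion. We prove that none of those options then helps an omnidirectional robot, or a DDR with at most one bit of sensing. The best plan is to spend all the sensing at the start and move in a straight line. For a DDR with more bits, we find the order at which it can approach the time of \cite{RUIZ}.

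\section{RELATED WORK}

Surveillance games are a classical subject in differential games \cite{ISAACS,LEWIN}. The game of \cite{RUIZ} is our starting point, and a similar one with a turn-limited evader is solved in \cite{BRAUN}. Two pursuers are considered in \cite{BRAUN2,RUBIO}. In all of those works, the evader knows the state. In our case it does not, so a pursuer's strategy has to be judged on all initial states together. As in \cite{RUBIO}, we use expanded detection disks for upper bounds and let the pursuer respond to the evader's current control. Games with a blind player and a random initial state are studied in \cite{BLIND}, where the value is characterized by a Hamilton--Jacobi equation on probability measures. We obtain explicit strategies without that equation.

For a fixed region and no measurements, our game is the mean-time version of Bellman's lost-in-a-forest problem \cite{FW}. Straight paths were conjectured to be optimal for a disk, with a proof for paths of small curvature; see \cite{FS}. Treeby and Wang \cite{TW} recently proved this for all paths and in every dimension. That is the closest result to ours. They write the set of starting points that have not yet escaped as an intersection of balls and apply the Kneser--Poulsen theorems of Bezdek and Connelly \cite{BC}. With unequal radii, their argument also gives the fixed-region case of our Theorem~\ref{th:comparison}. It does not cover a moving region, which has to commit to each motion before it sees the rest of the path. We use instead a density transported by the closed-loop flow, a device familiar from the stability theory of Rantzer \cite{RANTZER}. Equally spaced rays appear in worst-case shoreline search \cite{SHORE}, and $N^{-2}$ is the usual rate of scalar quantization \cite{GRAY}. Our lower bounds have to hold for arbitrary controls and a reacting opponent.

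This paper contributes 1) a comparison theorem for a pursuing ball, valid for every speed ratio below one, every deadline and every dimension $d\ge2$, 2) saddle points of the planar game with $N$ measurement outcomes, for an omnidirectional evader and for a DDR with $N\le2$, and 3) bounds of matching order $N^{-2}$ on a DDR's loss with respect to \cite{RUIZ}. The exact value for a DDR with $N\ge3$ is not determined.

\section{PROBLEM FORMULATION}

We call the robot the \emph{evader} and the center of the region the \emph{pursuer}. We choose units in which the evader's maximum speed and the detection radius are one. In the \emph{realistic space}, their positions $e$ and $p$ obey
\begin{equation}
\begin{gathered}
\dot e=\sigma(\cos\theta,\sin\theta),\qquad \dot\theta=\omega,\\
|\sigma|+b|\omega|\le1,\qquad |\dot p|\le\rho,
\end{gathered}
\end{equation}
with measurable controls. Here $0\le\rho<1$ is the speed ratio and $0<b<1$ is half the distance between the wheels. In the notation of \cite{RUIZ}, $\rho=\rho_v$ and $b=1/\rho_l$. An \emph{omnidirectional} evader is subject only to $|\dot e|\le1$, so every lower bound for it holds for the DDR.

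Let $q=p-e$, $q_0=q(0)$ and $e(0)=0$. The escape time is $t_f=\inf\{t:|q(t)|>1\}$. In the \emph{reduced space}, $q$ has coordinates $(x,y)$, with the $y$-axis along the DDR's heading and the $x$-axis to its right. If $v$ is the pursuer's velocity in that frame, then
\begin{equation}\label{eq:reduced}
\dot x=\omega y+v_x,\qquad \dot y=-\omega x-\sigma+v_y.
\end{equation}
We write $B_a=\{|q|<a\}$, $B=B_1$, $z_\pm=\max(\pm z,0)$, and $\vol$ for Lebesgue measure. Unless stated otherwise, $q_0$ is uniform in $B$. Both players know its distribution and the parameters.

The pursuer knows $q_0$ and uses a nonanticipative strategy. It may respond to the evader's past and current controls, but not to future ones.

The evader follows a finite decision tree. At an inner node, it applies a prescribed control for a prescribed time, possibly zero, and then takes a measurement. A measurement is any measurable function of the play so far, including $q_0$, with finitely many values. Its value selects the next node. At a leaf, the evader applies a prescribed control forever. Thus, measurement times may depend on earlier readings, but there are no alarms triggered by the pursuer.

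An \emph{$N$-strategy} is a tree with at most $N$ leaves, possibly drawn at random, independently of $q_0$ and hidden from the pursuer. A blind evader has $N=1$, and $m$ binary measurements give $N=2^m$. Our lower bounds use only one property of this model: once the tree is drawn, the executed control belongs to a fixed list of at most $N$ controls.

\section{TERMINAL CONDITIONS}

The computations of this section hold in $\mathbb{R}^d$ for every $d\ge2$. Suppose that the relative position is $q\in B$ and the evader translates with unit velocity $u$. After time $t$, the pursuer can detect only points within distance $1+\rho t$ of $q$. The equation $|tu-q|=1+\rho t$ reads
\begin{equation}\label{eq:quadratic}
(1-\rho^2)t^2-2(q\cdot u+\rho)t=1-|q|^2.
\end{equation}
Its only positive root is
\begin{equation}
\begin{split}
T(q,u)&=\frac{q\cdot u+\rho+\Delta}{1-\rho^2},\\
\Delta&=\sqrt{(q\cdot u+\rho)^2+(1-\rho^2)(1-|q|^2)}.
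\end{split}
\end{equation}
Hence translation guarantees $t_f\le T(q_0,u)$. More generally, suppose that the evader is at its initial position at time $t_0$ and translates along $u$ from then on. By scaling,
\begin{equation}\label{eq:late}
t_f\le t_0+\nu\,T(q_0/\nu,u),\qquad \nu=1+\rho t_0.
\end{equation}

The function $T$ is smooth in $B$ and continuous on its closure. On the boundary it equals $2(q\cdot u+\rho)_+/(1-\rho^2)$. For forward and backward translation, the arcs where it vanishes form the closure of the usable part in \cite{RUIZ}.

The unit vector from the pursuer to the point $Tu$ is $n(q,u)=(Tu-q)/(1+\rho T)$. If the pursuer follows it at full speed, the relative velocity is
\begin{equation}\label{eq:f}
f(q,u)=\rho n-u=-\frac{u+\rho q}{1+\rho T}.
\end{equation}
For $0\le r\le1$ and $t>0$, define
\begin{equation}\label{eq:Q}
Q(r,t)=\frac{1-r^2}{2}\Big(\frac1t+\frac{\rho}{1+\rho t}\Big)-\frac{(1-\rho^2)t}{2(1+\rho t)}.
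\end{equation}
Note that $Q$ is decreasing in $t$.

\begin{lemma}\label{lem:identities}
In $B$, with derivatives taken with respect to $q$,
\begin{gather*}
\nabla T\cdot f=-1,\qquad q\cdot f=Q(|q|,T),\\
\dv f=-\frac{(d-1)\rho}{1+\rho T}.
\end{gather*}
\end{lemma}

\begin{proof}
Differentiating $|Tu-q|=1+\rho T$ gives $(n\cdot u-\rho)\nabla T=n$, where $n\cdot u-\rho=\Delta/(1+\rho T)>0$. This proves the first identity. For the second, (\ref{eq:f}) gives $q\cdot f=-(q\cdot u+\rho|q|^2)/(1+\rho T)$, and we eliminate $q\cdot u$ using (\ref{eq:quadratic}). Finally, the divergence of $(1+\rho T)f=-u-\rho q$ gives $(1+\rho T)\dv f-\rho=-d\rho$.
\end{proof}

\section{MOTION STRATEGIES}

In this section, we give the players' strategies and prove that they are optimal. The pursuer acts as if the evader were going to keep its current direction:
\begin{equation}\label{eq:P}
\dot p=\rho\,|\dot e|\;n\big(q,\dot e/|\dot e|\big),
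\end{equation}
with $\dot p=0$ when $\dot e=0$. This is the pursuer's control in the primary solution of \cite{RUIZ}, extended to all states and all directions of motion. It depends neither on $N$ nor on a deadline. If $\dot e=u$ is a constant unit vector, $q$ travels along the segment from $q_0$ to $-n(q_0,u)$, and $t_f=T(q_0,u)$.

For an evader's path $\gamma$, the closed-loop equation is locally Lipschitz in $q\in B$. Let $[0,\tau_\gamma(q_0))$ be the maximal interval on which its solution stays in $B$. Whatever the pursuer does afterward, $t_f\ge\tau_\gamma(q_0)$.

\begin{theorem}\label{th:comparison}
Let $d\ge2$ and $0\le\rho<1$. Let $\gamma$ be any path in $\mathbb{R}^d$ of speed at most one, and let $u$ be a unit vector. For all $0<a\le1$ and $\ell>0$,
\[
\vol\{q\in B_a:\tau_\gamma(q)<\ell\}\le\vol\{q\in B_a:T(q,u)<\ell\}.
\]
\end{theorem}

The proof attaches a weight to each trajectory. By rotational symmetry, the total weight gained by all trajectories is the same for every path. On a straight path, all of that gain goes to trajectories that remain in $B$ until the deadline.

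\begin{proof}
It suffices to take $a<1$. Strategy (\ref{eq:P}) commutes with changes of time, and arc length never exceeds elapsed time. We may therefore assume that $\gamma$ has unit speed, prolonging it if its length is finite. Denoting time by $s$, we have $\dot q=f(q,u(s))$ for a measurable unit vector $u(s)$.

\emph{The weight.} For $r\ge0$ and $t>0$, put
\[
k(r,t)=\frac{1-r^2+(1-\rho^2)t^2}{2t(1+\rho t)}.
\]
For $q\in B$, direct differentiation of $k(|q|,t)$ gives
\begin{equation}\label{eq:dk}
\partial_t k=-\frac{Q(|q|,t)}{t(1+\rho t)},\qquad \nabla k=-\frac{q}{t(1+\rho t)}.
\end{equation}
Let $k_0=k(a,\ell)$ and $\varepsilon>0$. Choose a smooth nondecreasing function $\zeta$ that is $0$ on $(-\infty,k_0]$ and $1$ on $[k_0+\varepsilon,\infty)$. Fix $0<\ell'<\ell$. For $0\le s\le\ell'$, write $t=\ell-s$ and define
\[
W(s,q)=(1+\rho t)^{1-d}\,\zeta\big(k(|q|,t)\big).
\]
The function $k$ decreases in $r$, and $k(1,t)\le k(1,\ell)<k_0$. Hence all the functions $W(s,\cdot)$ are supported in one compact ball $K\subset B$.

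For a unit vector $u$, let $P(s,q,u)=\partial_sW+\dv(Wf(\cdot,u))$, extended by zero outside $B$. Lemma~\ref{lem:identities} and (\ref{eq:dk}) give
\begin{equation*}
\begin{split}
(1+\rho t)^{d-1}P={}&(d-1)\rho\,\zeta(k)\Big(\frac1{1+\rho t}-\frac1{1+\rho T}\Big)\\
&+\zeta'(k)\,\frac{Q(|q|,t)-Q(|q|,T)}{t(1+\rho t)}.
\end{split}
\end{equation*}
Both terms are nonnegative if $T\ge t$ and nonpositive if $T\le t$. Consequently,
\begin{equation}\label{eq:sign}
P_+=P\cdot\mathbf 1_{\{T+s>\ell\}}.
\end{equation}

\emph{An arbitrary path.} Multiply $f$ by a smooth cutoff that is supported in $B$ and equals one near $K$. The resulting flow $\Phi_s$ consists of $C^1$ diffeomorphisms of $\mathbb{R}^d$. Let $J_s$ be its Jacobian, and put $Y(s)=J_s(q_0)W(s,\Phi_sq_0)$. By Liouville's formula,
\[
\dot Y(s)=J_s(q_0)\,P(s,\Phi_sq_0,u(s))\quad\text{a.e.}
\]
Let $A=\{q_0\in B_a:\tau_\gamma(q_0)>\ell'\}$. If $Y>0$ throughout $[0,\ell']$, then $q_0\in B_a$ and the trajectory stays in $K$, so $q_0\in A$. For every other $q_0$, $Y$ vanishes at some time. In both cases,
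\[
Y(\ell')\le\mathbf 1_A(q_0)W(0,q_0)+\int_0^{\ell'}(\dot Y)_+\,ds.
\]
Integrating over $q_0\in\mathbb{R}^d$ and changing variables, we obtain
\begin{equation}\label{eq:any}
\int W(\ell',q)\,dq\le\int_AW(0,q)\,dq+I,
\end{equation}
where $I=\int_0^{\ell'}\!\int P_+(s,q,u(s))\,dq\,ds$.

\emph{The value of $I$.} The function $P$ is unchanged when $q$ and $u$ are rotated together. Thus, the inner integral in $I$ does not depend on $u(s)$, and we may replace $u(s)$ by the constant $u$. For a smooth function $\Lambda$, integration by parts and $\nabla T\cdot f=-1$ give
\[
\int\Lambda(T+s)P\,dq=\frac{d}{ds}\int\Lambda(T+s)W\,dq.
\]
Integrate in $s$, and let $\Lambda$ tend pointwise and boundedly to $\mathbf 1_{(\ell,\infty)}$. By (\ref{eq:sign}),
\[
I=\int_{\{T>\ell-\ell'\}}W(\ell',q)\,dq-\int_{\{T>\ell\}}W(0,q)\,dq.
\]
Substituting into (\ref{eq:any}) and using $W\ge0$, we get
\[
\int_{\{T>\ell\}}W(0,q)\,dq\le\int_AW(0,q)\,dq.
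\]
As $\varepsilon\to0$, $W(0,\cdot)$ tends to a positive multiple of $\mathbf 1_{B_a}$. Letting then $\ell'\uparrow\ell$ yields
\[
\vol(B_a\cap\{T>\ell\})\le\vol(B_a\cap\{\tau_\gamma\ge\ell\}).
\]
The set $\{T=\ell\}$ lies on a sphere and has measure zero. The theorem follows by taking complements.
\end{proof}

For $\rho=0$ and $a=1$, integration over $\ell$ recovers the theorem of \cite{TW}. The freedom to choose $a$ allows us to handle measurements. From now on, $d=2$.

Let $u_1,\dots,u_N$ be equally spaced unit vectors, with $u_1$ the initial heading, and let
\[
T_N(q)=\min_jT(q,u_j).
\]
In the \emph{ray strategy}, the evader measures at time zero which $u_j$ is closest in direction to $-q_0$, and translates along it. For fixed $|q|$, $T$ increases with $q\cdot u$, so this choice attains $T_N(q_0)$. A DDR can play the ray strategy for $N=1$ by moving forward. For $N=2$, it asks whether the pursuer is ahead or behind, and moves the other way.

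\begin{theorem}\label{th:saddle}
Let $0\le\rho<1$ and $N\ge1$. Suppose that $q_0$ has a density on $B$ that is a nonincreasing function of $|q_0|$. Against (\ref{eq:P}), every $N$-strategy of an evader of speed at most one satisfies
\[
\Pr(t_f<\ell)\le\Pr(T_N(q_0)<\ell)\quad\text{for all }\ell>0.
\]
The ray strategy guarantees $t_f\le T_N(q_0)$ against every pursuer. For an omnidirectional evader, and for a DDR with $N\le2$, these two strategies form a saddle point for every deadline and for the payoff $\E\,t_f$.
\end{theorem}

\begin{proof}
Only the displayed inequality remains to be proved. The density is a mixture of uniform densities on disks $B_{a_0}$ with $a_0\le1$, so it suffices to treat one such disk. Condition on the evader's tree, and let $\gamma_1,\dots,\gamma_N$ be its paths, repeated if necessary. Then $t_f\ge\min_j\tau_{\gamma_j}(q_0)$. The set $\{T_N<\ell\}\cap B_{a_0}$ is the union of
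\[
Z_j=\{q\in B_{a_0}:|q-\ell u_j|>1+\rho\ell\}.
\]

We claim that, for some $a\in[0,a_0]$, the $Z_j$ are disjoint inside $B_a$ and cover $\{a<|q|<a_0\}$. For $N=1$, take $a=a_0$. For $N\ge2$, the function
\[
\Gamma(r)=r^2+2r\ell\cos(\pi/N)+\ell^2-(1+\rho\ell)^2
\]
is strictly increasing for $r\ge0$. Let $a$ be the supremum of the $r\in[0,a_0]$ with $\Gamma(r)<0$, or $0$ if there are none. If $a<|q|<a_0$, some $u_j$ makes an angle at most $\pi/N$ with $-q$, and $\Gamma(|q|)>0$ gives $q\in Z_j$. If $|q|<a$ and $q\in Z_j$, then $\Gamma(|q|)<0$ forces $q\ne0$ and an angle smaller than $\pi/N$ between $-q$ and $u_j$. That happens for at most one $j$, which proves the claim.

Applying Theorem~\ref{th:comparison} to each path in $B_a$, we find
\begin{equation*}
\begin{split}
&\vol\{q\in B_{a_0}:\min_j\tau_{\gamma_j}(q)<\ell\}\\
&\quad\le\vol(B_{a_0}\setminus B_a)+\sum_j\vol(Z_j\cap B_a)=\vol\bigcup_jZ_j.
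\end{split}
\end{equation*}
Averaging over the tree completes the proof.
\end{proof}

Cooperating pursuers are proposed as future work in \cite{RUIZ}. For a blind evader and independent initial positions, cooperation gives them nothing.

\begin{corollary}
Suppose that a blind DDR must leave the union of finitely many slower disks, with arbitrary radii and speeds. Let their initial centers be independent, each with a nonincreasing radial density supported within its own detection range of the DDR. Then translation, together with the suitably scaled strategy (\ref{eq:P}) for each pursuer, is a saddle point for every deadline.
\end{corollary}

\begin{proof}
Let $\tau^{(i)}$ and $T^{(i)}$ be the times $\tau_\gamma$ and $T$ for pursuer $i$. Translation guarantees $t_f\le\max_iT^{(i)}$. Against (\ref{eq:P}), every path has $t_f\ge\max_i\tau^{(i)}$. Given the path, the $\tau^{(i)}$ are independent. Theorem~\ref{th:comparison} and the mixture argument above give $\Pr(t_f<\ell)\le\prod_i\Pr(T^{(i)}<\ell)=\Pr(\max_iT^{(i)}<\ell)$.
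\end{proof}

\section{CHARACTERIZATION OF THE SOLUTION}

In this section, $q_0$ is uniform in $B$. We describe how the DDR's expected escape time depends on $\rho$, $b$ and $N$.

\subsection{Speed ratio and size of the robot}

By (\ref{eq:f}) and Lemma~\ref{lem:identities}, $\dv\big((u+\rho q)T\big)=1+3\rho T$. Put $\xi=\sqrt{1-\rho^2}$. The outward flux density of this field on the unit circle is $2(q\cdot u+\rho)_+^2/\xi^2$. On the diameter $q\cdot u=0$, its flux density along $u$ is $(\rho+\sqrt{1-\xi^2|q|^2})/\xi^2$. The divergence theorem on $B$ and on $B\cap\{q\cdot u<0\}$ gives the DDR's values with zero bits and with one bit:
\begin{align}
\E\,T_1&=\frac2\pi\Big(\frac1\xi+\frac{\rho\arccos(-\rho)}{\xi^2}+\frac{\arcsin\rho}{3\rho}\Big),\label{eq:T1}\\
\E\,T_2&=\frac{2}{3\pi\rho\xi^2}\Big(\frac{\arccos\rho}{\xi}+(2+4\rho^2)\arcsin\rho\notag\\
&\hspace{2.2cm}+6\rho\xi-5\rho\Big)-\frac1{3\rho}.\label{eq:T2}
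\end{align}
At $\rho=0$, they take the limiting values $8/(3\pi)$ and $4/(3\pi)$.

For any $N$, a DDR can align its axis with the selected ray by time $\pi b/2$. We integrate (\ref{eq:late}) and use $\int_B\nu T_N(q/\nu)\,dq\le\nu^3\int_BT_N(q)\,dq$. This shows that the DDR can guarantee
\[
\E\,t_f\le\frac{\pi b}2+\Big(1+\frac{\pi\rho b}2\Big)^3\E\,T_N.
\]
For fixed $\rho$, the lower bound $\E\,T_N$ is therefore accurate to $O(b)$ for a DDR, uniformly in $N$.

\subsection{Number of outcomes}

We now fix $b$ and compare with the full-information game. Equations (\ref{eq:reduced}) are invariant under changing the signs of $(x,\omega,v_x)$ or of $(y,\sigma,\omega,v_y)$. We describe everything in the quadrant $x,y\ge0$ and extend it by those reflections.

Let $h(\phi)=(\sin\phi,\cos\phi)$. Suppose that the DDR rotates clockwise through $\phi\in[0,\pi/2]$ and then translates backward. At time $t\ge b\phi$, it is at $-Lh(\phi)$ in its initial frame, where $L=t-b\phi$. Define
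\[
F(\phi,t)=|q+Lh(\phi)|^2-(1+\rho t)^2.
\]
This is a quadratic in $L$ with leading coefficient $1-\rho^2$ and constant term at most $|q|^2-1$. Hence it has one root $t=T^\phi(q)>b\phi$, smooth in $(\phi,q)$, and at that root
\begin{equation}\label{eq:Ft}
F_t\ge2\sqrt{(1-\rho^2)(1-|q|^2)}.
\end{equation}
The maneuver guarantees $t_f\le T^\phi(q_0)$. The best such maneuver, which is the evader's strategy in \cite{RUIZ}, guarantees
\[
V(q)=\min_{0\le\phi\le\pi/2}T^\phi(q).
\]
Lemma~\ref{lem:regret} below confirms that $V$ is the full-information value, in the quantitative form that we need.

\begin{theorem}\label{th:rate}
Let $0\le\rho<1$ and $0<b<1$, and let $q_0$ be uniform in $B$. There are constants $c,C>0$, depending only on $\rho$ and $b$, such that:
\begin{enumerate}
\item One pursuer's strategy forces $\E\,t_f\ge\E\,V+cN^{-2}$ against every $N$-strategy of the DDR, for every $N$.
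\item For every $N$, some $N$-strategy of the DDR guarantees $\E\,t_f\le\E\,V+CN^{-2}$ against every pursuer.
\end{enumerate}
\end{theorem}

The rest of this section proves the theorem. The letters $c$ and $C$ denote positive constants that depend only on $\rho$ and $b$ and may change between lines.

\emph{The optimal angle.} Write $q=rh(\beta)$ with $\beta\in[0,\pi/2]$, and let $\psi=\beta-\phi$. For $L>0$, we have $F_\phi=2LG$, where
\begin{align*}
G&=r\sin\psi-b-\frac{br\cos\psi}{L},\\
G_\phi&=-r\cos\psi-\frac{br\sin\psi}{L}-\frac{b^2r\cos\psi}{L^2}.
\end{align*}
If $r=0$ or $\phi\ge\beta$, then $G<0$. Otherwise $G_\phi<0$. Thus $F(\cdot,t)$ is strictly unimodal where $L>0$. A minimizer of $T^\phi$ maximizes $F(\cdot,V)$ there, so it is unique and depends continuously on $q$. We denote it by $\phi^*$.

Consider the smooth function
\[
S(q)=G(0,T^0(q))=x-b-\frac{by}{T^0(q)},
\]
whose zero set is the Transition Surface of \cite{RUIZ}. If $S\le0$, then $F(\cdot,T^0)$ is decreasing and $\phi^*=0$. If $S>0$, then $0<\phi^*<\beta$. On $\{S\ge0\}$, the pair $(\phi^*,V)$ solves $F=G=0$, and the Jacobian of that system is $-F_tG_\phi>0$. By the implicit function theorem, $(\phi^*,V)$ is locally a continuous selection of at most two smooth functions. It is therefore locally Lipschitz, up to the axes.

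At $(\phi^*,V)$, put $R=1+\rho V$ and define $\alpha\in[\phi^*,\pi/2)$ and $\mu$ by
\begin{equation}\label{eq:alpha}
\begin{split}
Rh(\alpha)&=q+Lh(\phi^*),\\
b\mu&=x\cos\alpha-y\sin\alpha=L\sin(\alpha-\phi^*).
\end{split}
\end{equation}
Differentiating $F$ in $\phi$ gives $LG=bR(\mu-\cos(\alpha-\phi^*))$. Hence $D=\mu-\cos\alpha$ satisfies
\begin{equation}\label{eq:D}
D=\begin{cases}LS/(bR),&S\le0,\\ \cos(\alpha-\phi^*)-\cos\alpha,&S\ge0.\end{cases}
\end{equation}
In both cases, $M:=\max(\mu,\cos\alpha)=\cos(\alpha-\phi^*)$.

The minimum of a smooth family over a compact parameter set is differentiable wherever the minimizer is unique, and its gradient is that of the minimizing member \cite{DANSKIN}. Since $F_t=2R(M-\rho)>0$, we obtain
\begin{equation}\label{eq:gradV}
\nabla V=-\frac{h(\alpha)}{M-\rho}.
\end{equation}

\emph{The pursuer's strategy.} Let $w_1=-\sigma$ and $w_2=-b\omega$, so that $|w_1|+|w_2|\le1$. For $\rho>0$, put $\delta=\rho(1-\rho)/4$ and
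\begin{equation}\label{eq:P2}
\begin{gathered}
v=-\rho(\sin\alpha,\;g\cos\alpha),\\
g=\lambda+(1-\lambda)(w_1+\chi w_2),\\
\lambda=\min(1,y/\delta),\qquad\chi=\min(1,\mu/\cos\alpha).
\end{gathered}
\end{equation}
For $\rho=0$, take $v=0$ and $\lambda=g=1$. Since $|g|\le1$, this control is admissible.

On $x=0$ we have $\alpha=\chi=0$. On $y=0$, $v_x$ does not depend on $(\sigma,\omega)$ and $v_y$ is odd in $(\sigma,\omega)$. The reflected definitions therefore agree on both axes, and the closed loop is locally Lipschitz in $B$. For an evader's control $w$, let $[0,\tau_w(q_0))$ now denote the maximal interval in $B$ under (\ref{eq:P2}).

\begin{lemma}\label{lem:regret}
Let $H=M-w_1\cos\alpha-w_2\mu$. Then $H\ge0$, and for every $w$ and $q_0\in B$,
\[
\tau_w(q_0)\ge V(q_0)+\int_0^{\tau_w(q_0)}H\,dt.
\]
\end{lemma}

\begin{proof}
Let $H_0=(1-w_1-\chi w_2)\cos\alpha\ge0$. Since $\mu-\chi\cos\alpha=M-\cos\alpha$, we have
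\[
H-H_0=(M-\cos\alpha)(1-w_2)\ge0.
\]
Almost every time is an accumulation point of times at which the state is in the same closed quadrant, so we may apply the chain rule in that quadrant. From (\ref{eq:reduced}), (\ref{eq:gradV}) and (\ref{eq:P2}),
\begin{equation}\label{eq:Vdot}
1+\dot V=\frac{H-\rho(1-\lambda)H_0\cos\alpha}{M-\rho}\ge\frac{(1-\rho)H}{M-\rho}\ge H.
\end{equation}

It remains to show that $\liminf V=0$ as $t\uparrow\tau_w$, when $\tau_w$ is finite. In that case $r=|q|\to1$. Suppose that $V$ stays bounded away from zero. We have
\[
r\dot r=w_1y-\rho x\sin\alpha-\rho gy\cos\alpha.
\]
The inequality $F(0,V)\le0$ gives $y\le(R^2-V^2-r^2)/(2V)$. From (\ref{eq:alpha}) and $L\le V$, we get $q\cdot h(\alpha)\ge(R^2+r^2-V^2)/(2R)$. If $\lambda=1$, these two bounds yield
\[
r\dot r\le y-\rho\,q\cdot h(\alpha)\le Q(r,V)\le\frac{1-r^2}{V}.
\]
If $\lambda<1$, then $y<\delta$. We have $R\sin\alpha\ge x$, and $R\le1/(1-\rho)$ because $V\le T^0\le1/(1-\rho)$. For $r$ close to one, $x^2\ge1/2$, and so
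\[
r\dot r\le2\delta-\rho(1-\rho)x^2\le0.
\]
Gronwall's inequality now prevents $1-r^2$ from reaching zero in finite time, a contradiction.
\end{proof}

Next, we show that one control can be nearly optimal for only a few initial states.

\begin{lemma}\label{lem:few}
There are a nonempty open set $U\subset B$ and constants $C_1,\varepsilon_0>0$ such that, for every control $w$ and $0<\varepsilon\le\varepsilon_0$,
\[
\vol\{q_0\in U:\tau_w(q_0)\le V(q_0)+\varepsilon^2\}\le C_1\varepsilon.
\]
\end{lemma}

\begin{proof}
Since $S(x,0)=x-b$ and $b<1$, there is a point $\bar q\in B$ with positive coordinates and $S(\bar q)=0$. Put $w_0=1-w_1-w_2$, and note that
\begin{equation}\label{eq:w0}
w_0\ge(|w_1|-w_1)+(|w_2|-w_2)\ge0.
\end{equation}
The closed loop is affine in $(w_1,w_2)$. Near $\bar q$, it has the form $\dot q=w_0X_0+w_1X_1+w_2X_2$ with Lipschitz vector fields $X_i$. At $\bar q$ we have $\chi=1$, $x>b$, and
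\begin{align*}
X_1&=(-\rho\sin\alpha,\;1-\rho\cos\alpha),\\
X_2&=(-y/b-\rho\sin\alpha,\;x/b-\rho\cos\alpha).
\end{align*}
Along both vectors, $\dot x\le0$ and $\dot y>0$. Also $\dot T^0=\dot V=-1$ along both, by $\nabla T^0(\bar q)=\nabla V(\bar q)$ and the equality in (\ref{eq:Vdot}). Hence $\nabla S\cdot X_i<0$ at $\bar q$ for $i=1,2$.

Near $\bar q$, $D$ has the sign of $S$ and $|D|\ge c|S|$. For $S\le0$, this is immediate from (\ref{eq:D}). For $S>0$, (\ref{eq:D}) gives $D\ge c\phi^*$ because $\alpha(\bar q)>0$, while $S=G(0,T^0)-G(\phi^*,T^{\phi^*})\le C\phi^*$.

Moreover, $H=Mw_0+w_1D_++w_2D_-$. Using (\ref{eq:w0}), we find a small closed disk $\Omega$ around $\bar q$ and a constant $c_0>0$ such that, in $\Omega$, $\nabla S\neq0$ and
\begin{equation}\label{eq:local}
\begin{gathered}
\dot S\le-c_0+Cw_0,\\
H\ge c\,(w_0+|w_1|S_++|w_2|S_-).
\end{gathered}
\end{equation}
Choose $t_1>0$ and a nonempty open set $U$ near $\bar q$ such that $0<S<c_0t_1/2$ on $U$ and every closed-loop trajectory from $U$ stays in $\Omega$ until time $t_1$.

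Suppose that $q_0\in U$ and $\tau_w(q_0)\le V(q_0)+\varepsilon^2$. Lemma~\ref{lem:regret} and (\ref{eq:local}) give $\int_0^{t_1}w_0\,dt\le C\varepsilon^2$. For small $\varepsilon$, the first inequality in (\ref{eq:local}) then shows that $S$ vanishes at some time $t_0\in(0,t_1)$. It also shows that, within $[0,t_1]$, $S\ge c_0\varepsilon/2$ before $t_0-\varepsilon$ and $S\le-c_0\varepsilon/2$ after $t_0+\varepsilon$. The second inequality, together with $1-w_2=w_0+w_1$, yields
\[
\int_0^{t_0}\big(|w_1|+|1-w_2|\big)\,dt+\int_{t_0}^{t_1}|w_2|\,dt\le C\varepsilon.
\]

Thus $\Theta=\int_0^{t_1}|w_2|\,dt$ satisfies $|\Theta-t_0|\le C\varepsilon$. Let $\Psi_t$ be the flow of $X_2$. By Gronwall's inequality, $|q(t_0)-\Psi_{t_0}(q_0)|\le C\varepsilon$, and therefore
\[
|S(\Psi_\Theta(q_0))|\le C\varepsilon.
\]
The number $\Theta\in[0,t_1]$ depends on $w$ and not on $q_0$. The map $\Psi_\Theta:U\to\Omega$ is bi-Lipschitz onto its image, uniformly in $\Theta$. Finally, $\Omega\cap\{|S|\le C\varepsilon\}$ has area $O(\varepsilon)$ because $\nabla S\ne0$. The lemma follows.
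\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rate}]
For the first part, the pursuer plays (\ref{eq:P2}). Condition on the evader's tree, and take
\[
\varepsilon=N^{-1}\min\{\varepsilon_0,\vol(U)/(2C_1)\}.
\]
By Lemma~\ref{lem:few}, on at least half of $U$ every control of the tree has $\tau_w>V+\varepsilon^2$. Everywhere else, $\tau_w\ge V$ by Lemma~\ref{lem:regret}. Hence $\E\,t_f\ge\E\,V+\varepsilon^2\vol(U)/(2\pi)$.

For the second part, translation covers $N<4$ if $C$ is large enough. For $N\ge4$, divide $[0,\pi/2)$ into $\lfloor N/4\rfloor$ equal intervals. At time zero, the DDR measures the quadrant of $q_0$ and the interval containing $\phi^*$. It rotates through the left endpoint $\hat\phi$ of that interval and translates.

Put $\eta=\phi^*-\hat\phi\le C/N$ and $z=T^{\hat\phi}-V\ge0$. If $\phi^*=0$, then $z=0$. Otherwise $F=F_\phi=0$ at $(\phi^*,V)$. The times $T^\phi$ are bounded uniformly in $q$ and $\phi$, and so are the second derivatives of $F$ over that range. Expanding first in $\phi$ and then in $t$,
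\begin{equation*}
\begin{split}
0=F(\hat\phi,V+z)&\ge F_tz+(1-\rho^2)z^2-Cz\eta-C\eta^2\\
&\ge F_tz-C\eta^2,
\end{split}
\end{equation*}
with $F_t$ evaluated at $(\phi^*,V)$. By (\ref{eq:Ft}), $z\le CN^{-2}(1-|q_0|^2)^{-1/2}$. The last factor is integrable over $B$, which gives the bound.
\end{proof}

\section{EXAMPLES}

We first evaluate (\ref{eq:T1}) and (\ref{eq:T2}) for the parameters used in \cite{RUIZ}: speeds of $1$ m/s and $0.6$ m/s, a half-axle of $1$ m, and a detection radius of $2$ m. A blind DDR needs about $4.69$ s on average. With one binary measurement, it needs about $2.48$ s. By Theorem~\ref{th:saddle}, no other question, measurement time or random maneuver can guarantee less. For a fixed region, one bit exactly halves the expected time.

The second example shows that, for every $\rho\in[0,1)$, rotational symmetry of the density is not enough in Theorem~\ref{th:saddle}. Let $q_0$ be uniform on $\{1-\eta<|q|<1\}$. As $\eta\to0$, the expected time of translation along the heading $u$ against (\ref{eq:P}) tends to the average of $T(\cdot,u)$ over the unit circle.

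Now let a blind DDR move backward for a time $s$ and then forward forever. On the arc $q\cdot u>\rho$ of the unit circle, $T(q,-u)=0$, so the backward motion escapes from nearby states. For the other states, we use (\ref{eq:late}) with $t_0=2s$. Letting $\eta\to0$ and then $s\to0$, the limit of the guaranteed mean is at most the average of $T(\cdot,u)\mathbf 1_{\{q\cdot u\le\rho\}}$ over the circle. This is strictly smaller than the previous average. Thus, reversing does help a DDR that knows it starts close enough to the boundary.

\section{CONCLUSIONS}

We studied a robot with finitely many bits of sensing that escapes from a slower circular region. The region's initial center is uniformly distributed, and the region observes the robot's current motion. One pursuer's strategy holds every evader with $N$ measurement outcomes to the performance of $N$ equally spaced rays, at all deadlines at once. This solves the game for an omnidirectional robot, and for a DDR with at most one bit. With $m$ bits, a DDR smaller than the region can come within $\Theta(4^{-m})$ of the expected time of \cite{RUIZ}, and no closer. Finding its exact value for $N\ge3$, where the pursuer can also exploit the time spent rotating, remains open.

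\end{document}
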